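# The exact minimax risk of sparse regression with Gaussian design and arbitrary known noise covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, to first order, the minimax estimation error in the sparse linear model with an i.i.d. Gaussian design and independent Gaussian noise of known covariance $\Gamma$, with eigenvalues $\gamma_1\le\dots\le\gamma_n$. Probabilities are taken over both the design and the noise. For $k$-sparse signals, with $k<n$, $p/k\to\infty$ and $\Gamma$ invertible, the best squared error $T$ attainable with high probability is characterized by $\sum_{i>k}\log(1+T/\gamma_i)\sim2k\log(p/k)$. For $\ell_q$ balls, $0<q<2$, whose effective sparsity tends to infinity and is $o(p)$, an explicit integral of $\operatorname{tr}(\Gamma+tI)^{-1}$ gives the minimax risk with its exact constant. This second result allows singular $\Gamma$ and covers noiseless compressed sensing. Neither result restricts the condition number of $\Gamma$. The upper bounds are attained by a penalized likelihood procedure that requires a search over supports.

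*Keywords:* High-dimensional linear models; Heteroscedastic; Minimax risk; Sharp constants

## 1. Introduction

We study the linear model
$$Z=\Psi\alpha+\eta,\qquad\eta\sim N(0,\Gamma),$$
in which the vector $Z\in\mathbb R^n$ and the $n\times p$ matrix $\Psi$ are observed, $\Gamma$ is known, and the sparse vector $\alpha\in\mathbb R^p$ is to be estimated.

Giuliani (2016) describes the difficulty created by a general $\Gamma$. High-dimensional theory asks for a nearly isometric design, and the whitened design $\Gamma^{-1/2}\Psi$ may be badly conditioned even when $\Psi$ is ideal. He asks what becomes of the results when the Gram submatrices are merely invertible. His motivating example is compressed sensing through a blurring filter $\Phi$, where one observes $\Phi\Psi\alpha$ in white noise, so that $\Gamma=\Phi^{-2}$. He proves upper bounds for a greedy procedure that avoids whitening. This leaves open how much accuracy a given covariance really allows.

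We answer this last question, with sharp constants, when $\Psi$ has independent standard Gaussian entries and the probability is taken over $\Psi$ and $\eta$. Suppose first that $\alpha$ is $k$-sparse, with $k<n$, $p/k\to\infty$ and $\Gamma$ invertible. The minimax squared error $T$, in probability, is characterized by
$$\sum_{i>k}\log\Big(1+\frac T{\gamma_i}\Big)\sim2k\log\frac pk.\tag{1}$$
The $k$ most precise observations are absent from this formula.

Next let $\alpha$ range over $\{\sum|\alpha_i|^q\le R^q\}$, $0<q<2$, in the sparse regime specified in Theorem 3. The minimax risk is asymptotic to the solution $T$ of
$$\int_0^T\Big(\frac{\operatorname{tr}(\Gamma+tI)^{-1}}{2L_T}\Big)^{1-q/2}dt=R^q,\qquad L_T=\log\frac p{T\operatorname{tr}(\Gamma+TI)^{-1}}.\tag{2}$$

To our knowledge, these formulas are new even for white noise, once the error is not negligible relative to the noise variance. Donoho and Johnstone (1994) found the exact risk on $\ell_q$ balls for orthogonal designs, and Raskutti et al. (2011) found the rates for well conditioned ones. For Gaussian designs, Su and Candès (2016) and Guo et al. (2024) obtained the value $2\sigma^2k\log(p/k)/n$ in regimes where it is $o(\sigma^2)$. Beyond these regimes, Verzelen (2012) showed that the risk grows exponentially in $k\log(p/k)/n$, with unspecified constants in the exponent. Donoho et al. (2011) computed the worst-case risk of $\ell_1$ methods on $\ell_q$ balls, but not the infimum over all estimators.

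For noise that is not white, minimax results are available for particular structures: stationary noise in wavelet models (Johnstone and Silverman, 1997), heteroscedastic sequence models (Cavalier and Reiß, 2013) and equicorrelation (Kotekal and Gao, 2023). Chaabouni and Gamarnik (2026) give sufficient conditions for support recovery from observations with two noise levels.

The closest work in spirit fixes a prior or a list of amplitudes. Jin et al. (2011) and Scarlett and Cevher (2017) treat support recovery as multiple-access decoding. Reeves et al. (2019) prove an all-or-nothing transition for binary signals, and Luneau et al. (2020) find a staircase of transitions for discrete priors. Barbier et al. (2018) compute the mutual information for i.i.d. priors and certain correlated designs when $n$ is proportional to $p$. Our lower bounds use the coding viewpoint of this literature. Our least favorable signals generalize the power allocation of sparse superposition codes (Joseph and Barron, 2014).

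The main work is the upper bound, which must be uniform in the signal and in $\Gamma$. The part of the signal that a fit misses acts as additional white noise, so we fit the covariance $\Gamma+tI$ together with the support. This family of covariances is stable under the addition of white noise. Consequently an irrelevant covariate cannot gain more likelihood than the cost of describing it (see Lemma 2).

Section 2 fixes the notation and Section 3 describes the procedure. The minimax results are stated in Section 4 and discussed in Section 5. The proofs are gathered in Section 6.

## 2. The setup

The entries of $\Psi$ are i.i.d. $N(0,1)$ and independent of $\eta$. Since the law of $\Psi$ is rotation invariant, we take $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_n)$ with $0\le\gamma_1\le\dots\le\gamma_n$. Estimators are possibly randomized functions of $(Z,\Psi)$. Limits are taken along arbitrary sequences of problems, in which $n$, $p$, $\Gamma$ and the sparsity may all vary.

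We write $\|\cdot\|$ for the Euclidean norm and $\|\beta\|_0$ for the size of the support. The vectors supported in $S$ form the subspace $\mathbb R^S$. The error of the best $j$-term approximation is
$$\tau_j=\tau_j(\alpha)=\min_{\|\beta\|_0\le j}\|\alpha-\beta\|^2.$$

The covariance enters through
$$D_k(t)=\sum_{i>k}\log\Big(1+\frac t{\gamma_i}\Big),\qquad d(t)=\sum_{i=1}^n\frac t{\gamma_i+t},\qquad Q(r,t)=\sum_{i=1}^n\frac{r_i^2}{\gamma_i+t}.$$
We use $D_k$ only for invertible $\Gamma$ and $k<n$. It is then an increasing concave bijection of $[0,\infty)$, hence subadditive. The function $tD_k'(t)$ is increasing, and $d(t)=tD_0'(t)\le D_k(t)+k$.

Given $k\ge1$, put
$$L=\log(p/k),\qquad N=kL,\qquad t_l=D_k^{-1}(l)\quad(l=0,1,\dots).$$
Since $e^{D_k}-1$ is convex and vanishes at $0$, we have $t_l\le4t_{l-1}$ for $l\ge2$.

## 3. The procedure

Let $\Gamma$ be invertible. The inputs are an integer $1\le k<n$ and constants $\lambda>2$ and $A\ge1$.

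1. Add independent Gaussian noise to $Z_1,\dots,Z_k$, raising their noise variances to $\gamma_*=\gamma_{k+1}$. Update $\Gamma$ and $Q$ accordingly. This leaves $D_k$ unchanged.
2. With $\mathcal T=\{t_l:0\le l\le\lceil AN\rceil\}$, compute
$$(\hat\alpha,\hat t)\in\arg\min_{\|\beta\|_0\le k,\ t\in\mathcal T}\ \big\{Q(Z-\Psi\beta,t)+D_k(t)+\lambda L\|\beta\|_0\big\}.$$

This is a description length criterion in the sense of Barron and Cover (1991). As in restricted maximum likelihood (Patterson and Thompson, 1971), the determinant is corrected for the fitted coefficients, here by dropping $k$ of its factors.

**Theorem 1.** *Fix $\lambda>2$, $A\ge1$ and $\varepsilon>0$. There is a constant $C=C(\lambda,A,\varepsilon)$ with the following property. Let $\Gamma$ be invertible, $1\le k<n$ and $p\ge Ck$. Suppose that $\alpha\in\mathbb R^p$ satisfies*
$$\mathcal O(\alpha):=\min_{0\le j\le k}\{D_k(\tau_j)+\lambda Lj\}\le AN.$$
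*Then, with probability at least $1-Ce^{-k-\sqrt N}$,*
$$D_k(\|\hat\alpha-\alpha\|^2)+\lambda L\|\hat\alpha\|_0\le\mathcal O(\alpha)+\varepsilon N.$$

## 4. Minimax risk on sparsity classes

### 4.1. Exactly sparse signals

Let $T(\lambda)$ be the solution of $D_k(T)=\lambda k\log(p/k)$.

**Theorem 2.** *Let $\Gamma$ be invertible, $1\le k<n$ and $p/k\to\infty$. For each fixed $\varepsilon\in(0,1)$,*
$$\inf_{\hat\alpha}\sup_{\|\alpha\|_0\le k}\mathbb P\big(\|\hat\alpha-\alpha\|^2>T(2+\varepsilon)\big)\to0,$$
$$\inf_{\hat\alpha}\sup_{\|\alpha\|_0\le k}\mathbb P\big(\|\hat\alpha-\alpha\|^2>T(2-\varepsilon)\big)\to1.$$

### 4.2. The $\ell_q$ balls

**Theorem 3.** *Fix $0<q<2$ and let $\Gamma$ be positive semidefinite. Let $T>0$ and $L_T=\log(p/d(T))$, and assume that*
$$d(T)/p\to0,\qquad d(T)/L_T\to\infty.$$
*If the two sides of (2) are asymptotically equivalent, then*
$$\inf_{\hat\alpha}\ \sup_{\sum|\alpha_i|^q\le R^q}\mathbb E\|\hat\alpha-\alpha\|^2\sim T.$$

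The quantity $d(T)/L_T$ is the effective sparsity. The assumptions say that it tends to infinity and is $o(p)$.

### 4.3. Individual signals

When the signal-to-noise ratio is subpolynomial in $p/k$, the procedure competes with estimators that know the nonzero values of $\alpha$ and lack only their positions. Let $j(\lambda)$ minimize $D_0(\tau_j)+\lambda Lj$ over $0\le j\le k$.

**Theorem 4.** *Under the assumptions of Theorem 2, let $\|\alpha\|_0\le k$ and $\log(1+\|\alpha\|^2/\gamma_1)=o(L)$. Fix $\varepsilon\in(0,1)$.*

*(i) The procedure with $\lambda=A=2+\varepsilon$ satisfies, with probability tending to one,*
$$D_k(\|\hat\alpha-\alpha\|^2)\le D_k(\tau_{j(2+2\varepsilon)})+\varepsilon N.$$

*(ii) For every estimator there is a coordinate permutation $\alpha^\pi$ of $\alpha$ under which, with probability tending to one,*
$$D_k(\|\hat\alpha-\alpha^\pi\|^2)\ge D_k(\tau_{j(2-\varepsilon)})-\varepsilon N.$$

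## 5. Discussion

**White noise.** For $\Gamma=\sigma^2I$, Theorem 2 gives
$$T=\sigma^2\big[(p/k)^{(2+o(1))k/(n-k)}-1\big].$$
This recovers $2\sigma^2k\log(p/k)/n$ when $n\gg k\log(p/k)$. It also identifies the exponent in Verzelen's regime, down to $n=k+1$. On $\ell_q$ balls, (2) becomes
$$T=\Big[\sigma^q+\frac q2R^q\Big(\frac{2L_T}n\Big)^{1-q/2}\Big]^{2/q}-\sigma^2,$$
which reduces to the formula of Donoho and Johnstone when $T\ll\sigma^2$.

**No noise.** If $\Gamma=0$, $n/p\to0$ and $n/\log(p/n)\to\infty$, the minimax risk on the $\ell_q$ ball is asymptotic to
$$\Big(\frac q2\Big)^{2/q}R^2\Big(\frac{2\log(p/n)}n\Big)^{2/q-1}.$$
For $q\le1$, Donoho et al. (2011) found the same expression without the factor $(q/2)^{2/q}$ for $\ell_1$ minimization, in the iterated limit $n/p\to\delta$, $\delta\to0$. On the $\ell_1$ ball, the optimal constant is thus a quarter of theirs.

**Blurred compressed sensing.** Let $\gamma_i=\sigma^2i^a$ with $a>1$ fixed, and let $n\gg k\log(p/k)$. Since $\int_0^\infty\log(1+x^{-a})dx=\pi/\sin(\pi/a)$, Theorem 2 gives
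$$T\sim\sigma^2\Big(\frac{2\sin(\pi/a)}\pi\,k\log\frac pk\Big)^a.$$
The blur changes the power of the sparsity, and further observations bring no first-order gain.

**Limitations.** The proofs use the Gaussian law of the design. The upper bounds concern a signal chosen independently of $\Psi$, and are not simultaneous over all signals for one realization. We make no claim that the constants are attainable in polynomial time.

## 6. Proofs

The letter $c$ denotes positive constants that may change from line to line. Outside Section 6.6, $\Gamma$ is invertible. Let $\varphi_t$ be the density of $N(0,\Gamma+tI)$, and put
$$W(g,t)=Q(\eta+\Psi g,t)-Q(\eta,0),\qquad F(g,t)=D_k(t)+W(g,t).$$
Up to a term that does not depend on $(g,t)$,
$$-2\log\varphi_t(\eta+\Psi g)=F(g,t)+\sum_{i\le k}\log(\gamma_i+t).\tag{3}$$

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013). For a symmetric matrix $H$ and a standard Gaussian vector $\xi$, with probability at least $1-2e^{-x}$,
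$$|\xi^tH\xi-\operatorname{tr}H|\le c(\|H\|_F\sqrt x+\|H\|_{op}\,x).$$

### 6.1. Concentration of the criterion

**Lemma 1.** *Let $b\ge1$.*

*(a) If $\|g\|^2\le bt$, then $\mathbb EW(g,t)=(\|g\|^2-t)D_0'(t)$, and*
$$|W(g,t)-\mathbb EW(g,t)|\le cb(\sqrt{d(t)x}+x)$$
*with probability at least $1-2e^{-x}$.*

*(b) Let $V$ be a subspace, $B\ge k$ and $z\ge\max(k,\dim V,\log B)$. With probability at least $1-e^{-2z}$,*
$$F(g,t)\ge D_k(a)-D_k'(t)(a-\|g\|^2)_+-cb(\sqrt{Bz}+z)$$
*for all $a\ge0$, all $t\ge0$ with $D_k(t)\le B$, and all $g\in V$ with $\|g\|^2\le bt$.*

*Proof.* (a) With $s=\|g\|^2$, $W(g,t)$ is a Gaussian quadratic form with diagonal blocks
$$\frac1{\gamma_i+t}\begin{pmatrix}-t&\sqrt{s\gamma_i}\\ \sqrt{s\gamma_i}&s\end{pmatrix}.$$
The squared Frobenius norm of this block is at most $2b^2t/(\gamma_i+t)$. Apply Hanson–Wright.

(b) First take $t=t_l$ with $1\le l\le B+1$, so that $d(t)\le3B$. The map $g\mapsto W-\mathbb EW$ is a polynomial of degree two. If its maximal modulus on a ball of radius $r$ centered at $0$ is $M$, it is $5M/r$-Lipschitz there. Hence $M$ is at most twice the maximum on an $r/10$-net, which can be chosen with at most $21^{\dim V}$ points.

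Part (a) with $x=cz$ and a union bound give $|W-\mathbb EW|\le cb(\sqrt{Bz}+z)$ for all these $t$ and $g$. By concavity,
$$\mathbb EF(g,t)\ge D_k(t)+D_k'(t)(\|g\|^2-t)-k\ge D_k(a)-D_k'(t)(a-\|g\|^2)-k.$$
A general $t$ is rounded up to the next positive grid point. This decreases $W$ and $D_k'$, and increases $D_k$ by at most one. ∎

### 6.2. The gain from irrelevant covariates

In this subsection and the next, step 1 of the procedure has been performed, $L\ge1$, and $c$ may depend on $A$. The *level* of a vector $h$ is the least integer $l\ge1$ with $\|h\|^2\le t_l$. We write $P_V$ for the orthogonal projection on $V$.

**Lemma 2.** *Fix $\alpha$, $\delta\in(0,1/2]$ and $l\ge1$. Put $B=l+N$ and let $z\ge\max(k,\log B)$. Consider a family of sets $S$ with $|S|\le k$, weights $x_S$ with $\sum_Se^{-x_S}\le1$, and subspaces $V_S$. Assume that the $V_S$ have dimension at most $z$ and take at most $e^z$ distinct values. Then, with probability at least $1-ce^{-z}$,*
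$$F(h,t)\ge D_k\big(\|P_{V_S}h\|^2+4\delta\|h\|^2\big)-2x_S-\frac{cB}{\log(1/\delta)}-\frac c\delta(\sqrt{Bz}+z)$$
*for all $S$ in the family, all $t\in\mathcal T$ and all $h\in\alpha+\mathbb R^S$ of level $l$.*

*Proof.* **Decoupling.** Write $\Psi=\sqrt{1-\delta}\,\Psi'+\sqrt\delta\,\Psi''$ with independent standard Gaussian matrices. Let $F'$ be defined as $F$, with $\Psi'$ in place of $\Psi$. For $h'\in\alpha+\mathbb R^S$ set
$$g=\sqrt{1-\delta}\,P_{V_S}h',\qquad u=t+\|h'\|^2-\|g\|^2\ge t+\delta\|h'\|^2.$$
The vector $\Psi h'-\Psi'g$ has law $N(0,(u-t)I)$ and is independent of $(\eta,\Psi'g)$. Therefore
$$\Lambda(h')=\frac{\varphi_t(\eta+\Psi h')}{\varphi_u(\eta+\Psi'g)}$$
has mean one.

Let $\mathcal B=\{h'\in\alpha+\mathbb R^S:\|h'_S\|^2\le4t_l\}$. By Markov's inequality, outside an event of probability $e^{-z}$, the average of $\Lambda$ over $\mathcal B$ is at most $|\mathcal T|e^{x_S+z}$ for all $S$ and $t$.

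**From an average to a point.** Let $h$ have level $l$, and put
$$\theta=\frac{\gamma_*+t}{\gamma_*+t+t_l},\qquad\rho^2=\frac{\delta^2\theta t_l}4.$$
Let $h'=h+e$, with $e$ uniform in the ball of radius $\rho$ of $\mathbb R^S$. These points fill a fraction at least $(\delta^2\theta/16)^{k/2}$ of $\mathcal B$. For each of them,
$$\frac{\gamma_*+u}{\gamma_*+t}\ge\frac\delta{16\theta}.$$
Indeed, for $l\ge2$ we have $\|h'\|^2\ge t_l/16$, so that $u\ge t+\delta t_l/16$. For $l=1$ we have $t_1\le2\gamma_*$, so that $\theta\ge1/3$.

Apply Jensen's inequality to $\log\Lambda(h')$ and use (3). The powers of $\theta$ cancel, which is the reason for trimming the determinant. Since $e$ is centered, we obtain
$$F(h,t)+\mathbb E_eQ(\Psi e,t)\ge\inf_eF'(g,u)-2x_S-cz-k\log(256/\delta^3).\tag{4}$$

**The smoothing term.** By Hanson–Wright, outside an event of probability $ce^{-z}$, all columns $\Psi_j$ and all $t\in\mathcal T$ satisfy
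$$Q(\Psi_j,t)\le c\Big(\sum_i\frac1{\gamma_i+t}+\frac{N+z}{\gamma_*+t}\Big)\le\frac{c\,(d(t_l)+N+z)}{\theta t_l}.$$
Here we used $\log p\le2N$ and $\gamma_i\ge\gamma_*$. Thus
$$\mathbb E_eQ(\Psi e,t)\le\rho^2\max_jQ(\Psi_j,t)\le c\delta^2(B+z).$$

**The main term.** We have $\|g\|^2\le u/\delta$ and $D_k(u)\le D_k(t)+4l\le cB$. Apply Lemma 1(b) to $F'$ and each distinct $V_S$, with $b=1/\delta$ and with $B,z$ multiplied by a constant. The total failure probability is at most $e^{-z}$.

Take $a=\|P_{V_S}h\|^2+4\delta\|h\|^2$, so that $a-\|g\|^2\le6\delta t_l$. If $l\ge2$, put $s=\delta t_l/16\le u$. Since $tD_k'(t)$ increases, $sD_k'(s)\log(t_l/s)\le D_k(t_l)=l$. Hence
$$D_k'(u)(a-\|g\|^2)_+\le\frac{96\,l}{\log(16/\delta)}.$$
If $l=1$, then $D_k(a)\le3$, and we use Lemma 1(b) with $0$ in place of $a$. Substitution in (4) concludes the proof. ∎

### 6.3. Proof of Theorem 1

Here $o(N)$ refers to $p/k\to\infty$, uniformly in $n,k,\Gamma$ and $\alpha$. Put $z_0=k+\sqrt N=o(N)$. Each step below fails with probability $O(e^{-z_0})$.

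Let $\hat h=\alpha-\hat\alpha$ and let $\hat S$ be the support of $\hat\alpha$. Choose $j$ attaining $\mathcal O(\alpha)$. Compare the minimizer with the best $j$-term approximation, paired with the first grid point not below $\tau_j$. Lemma 1(a) gives
$$F(\hat h,\hat t)+\lambda L|\hat S|\le\mathcal O(\alpha)+o(N).\tag{5}$$
We now apply Lemma 2 three times.

**Step 1: localization.** Take all sets of size at most $k$, with
$$x_S=2N,\qquad V_S=\operatorname{span}(\alpha,\mathbb R^S),\qquad z=3N+\sqrt l,$$
and let $\delta$ be a small constant. The failure probabilities are summable in $l$, and the lemma yields $F(h,t)\ge l/2-cN$ at every level $l$. By (5), the level of $\hat h$ is at most $cN$. Only these levels are considered from now on, so $B\le cN$.

**Step 2: few irrelevant covariates are selected.** Fix $\omega\in(0,1)$, and let $\delta$ be small. Let $H$ index the $k+\lceil k/\delta^2\rceil$ coordinates of $\alpha$ of largest modulus. Use the single subspace $V=\operatorname{span}(\alpha,\mathbb R^H)$. Since
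$$\sum_Se^{-L|S\setminus H|}\le2^{|H|}(1+k/p)^p\le2^{|H|}e^k,\tag{6}$$
we may take $x_S=L|S\setminus H|+|H|+k$. For $z$ we take a large multiple of $z_0$, depending on $\delta$.

Let $h=\alpha-\beta$ with $\beta\in\mathbb R^S$. As $|H\setminus S|\ge k/\delta^2$,
$$\|\alpha_{S\setminus H}\|\le\delta\|\alpha_{H\setminus S}\|\le\delta\|h\|,\qquad\|\beta_{S\setminus H}\|\le2\|h\|.$$
The vector $w=\alpha-\beta_H$ lies in $V$, so
$$\|P_Vh\|^2\ge2\langle h,w\rangle-\|w\|^2=\|w\|^2-2\langle\beta_{S\setminus H},\alpha_{S\setminus H}\rangle\ge\tau_{|S\cap H|}-4\delta\|h\|^2.$$
Lemma 2 and the definition of $\mathcal O(\alpha)$ now give
$$F(\hat h,\hat t)+\lambda L|\hat S|\ge\mathcal O(\alpha)+(\lambda-2)L|\hat S\setminus H|-\frac{cN}{\log(1/\delta)}-o(N).$$
By (5), $|\hat S\setminus H|\le\omega k$ if $\delta$ is small enough and $p/k$ is large enough.

**Step 3: conclusion.** By (6), at most $e^{\omega N+o(N)}$ sets satisfy $|S\setminus H|\le\omega k$. Apply Lemma 2 to those of size at most $k$, with $V_S=\operatorname{span}(\alpha,\mathbb R^S)$, $x_S=z=2\omega N$ and a new value $\delta_1$. We get
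$$F(\hat h,\hat t)\ge D_k(\|\hat h\|^2)-cN\Big(\frac1{\log(1/\delta_1)}+\frac{\sqrt\omega}{\delta_1}\Big).$$
Choose first $\delta_1$, then $\omega$, so that the last term is at most $\varepsilon N/2$. Together with (5), this proves the theorem. ∎

### 6.4. Block priors

Take $m$ disjoint blocks of $M$ indices. Draw independently a uniform position $J_l$ in each block, and an independent vector $v$ of positive values. Set $\alpha=\sum_lv_le_{J_l}$, where $(e_i)$ is the canonical basis.

Let $\alpha'$, with positions $J'$, be a draw from the posterior, and let $\mathcal U=\{l:J'_l=J_l\}$.

**Lemma 3.** *(a) Suppose that $(1-o(1))T\le\|\alpha\|^2\le T$ and that $\langle\alpha,\alpha'\rangle/T\to0$ in probability. Then, for each fixed $\varepsilon>0$ and uniformly over estimators,*
$$\mathbb P\big(\|\hat\alpha-\alpha\|^2\le(1-\varepsilon)T\big)\to0.\tag{7}$$

*(b) For $T,x>0$, with probability at least $1-2e^{-x}$, every $U\subset\{1,\dots,m\}$ satisfies*
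$$\mathbb P(\mathcal U=U\mid\alpha,Z,\Psi)\le2^me^{2x}M^{-|U|}\sup_{v'}\frac{\varphi_u(\eta+\Psi g)}{\varphi_T(Z)}.$$
*Here $v'$ ranges over the possible values of $v$, $g=\alpha-\sum_{l\in U}v'_le_{J_l}$, and $u=\sum_{l\notin U}(v_l')^2$.*

*Proof.* (a) The event in (7) eventually forces $\langle\alpha,\hat\alpha/\|\hat\alpha\|\rangle^2\ge\varepsilon T/2$. Given the data, the mean of this square is at most
$$\|\mathbb E[\alpha\alpha^t\mid Z,\Psi]\|_F=\mathbb E[\langle\alpha,\alpha'\rangle^2\mid Z,\Psi]^{1/2}.$$
The expectation of the last quantity is $o(T)$. Apply Markov's inequality.

(b) We use the planting argument of Achlioptas and Coja-Oghlan (2008). Let $f$ be the density of $Z$ given $\Psi$. Then
$$\mathbb P\big(f(Z)\le e^{-x}\varphi_T(Z)\big)\le e^{-x}.$$
The probability to be bounded is $f_U/f(Z)$, where $f_U$ is the contribution to $f(Z)$ of the signals whose positions agree with $J$ exactly on $U$.

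Condition on $\alpha$, $\eta$ and the columns indexed by $J$. The other columns remain independent and Gaussian, so the conditional mean of $f_U$ is at most $M^{-|U|}\sup_{v'}\varphi_u(\eta+\Psi g)$. Markov's inequality and a union bound over $U$ conclude the proof. ∎

**Proposition 1.** *Let the values $v_1\ge\dots\ge v_m>0$ be deterministic, with $\tau_j=\sum_{l>j}v_l^2$ and $T=\tau_0$. Suppose that $m=o(d(T))$ and that, for a fixed $\lambda\in(0,2)$,*
$$D_0(T)-D_0(\tau_j)\le\lambda j\log M\qquad(0\le j\le m).$$
*Then (7) holds under the block prior.*

*Proof.* Write $d=d(T)$ and take $x=\sqrt d$ in Lemma 3(b). Here $\|g\|^2=u\ge\tau_{|U|}$. By Lemma 1(a), with probability tending to one, all $2^m$ variables $W(g,u)$ are uniformly $o(d)$. They include $W(\alpha,T)$.

Put $\Delta_U=D_0(T)-D_0(u)$, which is at most $\lambda|U|\log M$. Then
$$\mathbb P(\mathcal U=U\mid\alpha,Z,\Psi)\le\exp\Big\{-\Big(\frac1\lambda-\frac12\Big)\Delta_U+o(d)\Big\}.$$
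By concavity, $\Delta_U\ge d\,(T-u)/T$. On the event $\mathcal U=U$ we have $T-u=\langle\alpha,\alpha'\rangle$. Summing over $U$ shows that $\langle\alpha,\alpha'\rangle/T\to0$ in probability, and Lemma 3(a) applies. ∎

### 6.5. Proof of Theorem 2

For a $k$-sparse signal, $\mathcal O(\alpha)\le\lambda N$. The upper bound follows from Theorem 1 with $\lambda=A=2+\varepsilon/2$ and accuracy $\varepsilon/2$.

For the lower bound, fix $\lambda\in(2-\varepsilon,2)$ and put
$$T=T(\lambda),\qquad a^2=T/k,\qquad\theta=1/L.$$
Use $m=k$ blocks of size $M=\lfloor p/k\rfloor$, with independent values uniform on $[(1-\theta)a,a]$.

We show that $|\mathcal U|/k\to0$ in probability. This suffices by Lemma 3(a), since $\langle\alpha,\alpha'\rangle\le T|\mathcal U|/k$ and, by concavity, $T(2-\varepsilon)\le(2-\varepsilon)T/\lambda$. Fix $0<\delta<1-\lambda/2$.

**Intermediate overlaps.** Let $\delta k\le|U|\le(1-\delta)k$. In Lemma 3(b) we then have
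$$\delta T/4\le u\le T,\qquad(1-2\theta-|U|/k)T\le\|g\|^2\le T.$$
Lemma 1(a) gives $F(\alpha,T)\le\lambda N+o_P(N)$. Conditionally on $\alpha$, apply Lemma 1(b) to the span of the $e_{J_l}$, with $B=2N$ and $z=k+\sqrt N$. Uniformly in $U$ and $v'$,
$$F(g,u)\ge D_k(\|g\|^2)-o_P(N)\ge(1-|U|/k)\lambda N-o_P(N).$$
The trimmed terms in (3) differ by at most $k\log(4/\delta)$. With $x=\sqrt N$, Lemma 3(b) yields
$$\mathbb P(\mathcal U=U\mid\alpha,Z,\Psi)\le\exp\{-(1-\lambda/2)L|U|+o_P(N)\}.$$
The sum over these $U$ tends to zero in probability.

**Large overlaps.** Let $f_J$ be the density of $Z$ given $(\Psi,J)$. We claim that
$$\log\frac{f_J(Z)}{\varphi_T(Z)}\le\frac{\lambda N}2+o_P(N).\tag{8}$$

Let $r$ be the number of indices $i\le k$ with $\gamma_i\le T$. Let $G$ be the submatrix of $\Psi$ with rows $1,\dots,r$ and columns $J_1,\dots,J_r$. Bound the likelihood of the rows $i>r$ by its maximum over all values in $\mathbb R^k$. This maximum is $e^{\chi/2}$ times the likelihood at the true values, where $\chi$ is chi-square with at most $k$ degrees of freedom.

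Next integrate the likelihood of the first $r$ rows over the first $r$ values. The result is at most $(\theta a)^{-r}|\det G|^{-1}$. Therefore
$$2\log\frac{f_J(Z)}{\varphi_T(Z)}\le r\log\frac{4\pi k}{\theta^2}-\log(\det G)^2+\sum_{i\le r}\frac{Z_i^2}{\gamma_i+T}+\chi+D_r(T)+W_{>r},$$
where $W_{>r}$ is $W(\alpha,T)$ restricted to the rows $i>r$.

The variable $(\det G)^2$ is distributed as a product of independent $\chi_1^2,\dots,\chi_r^2$, so its logarithm is $\log r!+O_P(k)$. Since $k^r/r!\le e^k$, the first two terms total at most $O_P(k\log L)$. The next two are $O_P(k)$. Finally, $D_r(T)\le\lambda N+k\log2$, and $W_{>r}\le o_P(N)$ by Lemma 1(a). This proves (8).

Choose $\mu\in(\lambda/2,1-\delta)$. Under the reference law in which $Z\sim\varphi_T$ is independent of $(\Psi,J)$, the guess $J'$ is independent of $J$. A change of measure and (8) give
$$\mathbb P\big(|\mathcal U|>(1-\delta)k\big)\le o(1)+e^{\mu N}2^kM^{-(1-\delta)k}\to0.$$
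As $\delta$ is arbitrarily small, the proof is complete. ∎

### 6.6. Proof of Theorem 3

Write $d=d(T)$. Let $\mathcal I(t)$ be the integral in (2) with upper limit $t$, keeping $L_T$ fixed. Since $d(t)$ increases and $d(t)/t$ decreases,
$$\mathcal I(\mu t)\ge\mu^{q/2}\mathcal I(t)\quad(\mu\ge1),\qquad\mathcal I(T)\asymp T^{q/2}(d/L_T)^{1-q/2},\tag{9}$$
with constants depending only on $q$. For $0<a\le b$, put
$$\mathcal G(a,b)=\int_a^b\frac{d(t)}t\,dt=\log\frac{\det(\Gamma+bI)}{\det(\Gamma+aI)}.$$

**The least favorable profile.** Fix $\lambda>0$, and let $0<a<b$ with $T/2\le b\le2T$. Define $u(x)$, for $x\ge0$, by $\mathcal G(u(x),b)=\lambda L_Tx$ until it reaches $a$, and by $u(x)=a$ afterwards.

Before it reaches $a$, we have $-u'=\lambda L_Tu/d(u)$. Hence $-u'$ is nonincreasing, and so are the increments $s_j=u(j-1)-u(j)$. The sum $\sum_js_j^{q/2}$ differs from $\int_0^\infty(-u')^{q/2}dx$ by at most $(-u'(0))^{q/2}$, which is $o(\mathcal I(T))$ by (9). Changing variables in the integral gives
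$$\sum_js_j^{q/2}=(2/\lambda)^{1-q/2}\big(\mathcal I(b)-\mathcal I(a)\big)+o(\mathcal I(T)).\tag{10}$$

**Upper bound.** Fix $\varepsilon\in(0,1/2)$. Choose $\lambda>2$ and $\kappa\in(0,1)$ such that
$$(2/\lambda)^{1-q/2}\big((1+\varepsilon)^{q/2}-\kappa^{q/2}\big)>1.\tag{11}$$
Put
$$a=\kappa T,\qquad b=(1+\varepsilon)T,\qquad k=\lceil2d\log(2/\kappa)/L_T\rceil.$$
Then $k\to\infty$, $k=o(d)$ and hence $k<n$ eventually. Also $\log(p/k)\sim L_T$, $N\asymp d$ and $\mathcal G(a,b)\le kL_T$.

Add $N(0,aI)$ noise to $Z$ and run the procedure. For the new covariance, the untrimmed function $D_0(t)$ equals $\mathcal G(a,a+t)$. At $t\le2T$, trimming lowers it by at most $k\log(1+2/\kappa)=o(d)$. On the ball we have $\tau_k\le R^2k^{1-2/q}=O(T)$. Thus $\mathcal O(\alpha)=O(N)$, and Theorem 1 applies with a fixed $A$ and arbitrarily small accuracy parameter.

Suppose that its conclusion holds and that $\|\hat\alpha-\alpha\|^2\ge(1+2\varepsilon)T$. The quantity $\mathcal G(b,(1+2\varepsilon)T)$ is at least a constant times $d$, and absorbs the remainders. We obtain
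$$\mathcal G(a,b)\le\mathcal G(a,a+\tau_j)+\lambda L_Tj$$
for $j\le k$. The same inequality is trivial for $j>k$. Consequently
$$\tau_j\ge u(j)-a=\sum_{i>j}s_i\qquad\text{for every }j\ge0.$$

For a nonincreasing nonnegative sequence $(y_i)$ and $w>0$,
$$\sum_i\min(y_i,w)=\min_{j\ge0}\Big\{jw+\sum_{i>j}y_i\Big\}.$$
Hence $\sum_i\min(\alpha_i^2,w)\ge\sum_i\min(s_i,w)$ for all $w>0$. Integration against $w^{q/2-2}dw$ gives $\sum|\alpha_i|^q\ge\sum s_i^{q/2}$. By (9)–(11), the right side eventually exceeds $R^q$, a contradiction.

The squared error is therefore at most $(1+2\varepsilon)T$ with probability $1-O(e^{-k})$. Project the estimate on the Euclidean ball of radius $R$, which contains $\alpha$. The exceptional event then contributes $O(R^2e^{-k})=O(Tk^{2/q-1}e^{-k})=o(T)$ to the risk.

**Lower bound.** We first spend a negligible part of the radius on creating noise. Put
$$a=TL_T^{-4/q},\qquad r=\lceil dL_T\rceil=o(p).$$
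Give the last $r$ coordinates of $\alpha$ independent $N(0,2a/r)$ values. With probability tending to one, their contribution to $\sum|\alpha_i|^q$ is at most $r^{1-q/2}(4a)^{q/2}=o(\mathcal I(T))$.

Given the corresponding columns $X$ of $\Psi$, the effective noise covariance for the other coordinates is $\Gamma+2aXX^t/r$. Let $\Sigma=T(\Gamma+TI)^{-1}$, which has norm at most one and trace $d$. Koltchinskii and Lounici (2017) show that the sample covariance $\hat\Sigma$ of $r$ independent $N(0,\Sigma)$ vectors satisfies
$$\mathbb E\|\hat\Sigma-\Sigma\|_{op}\le c\Big(\sqrt{\|\Sigma\|_{op}\operatorname{tr}\Sigma/r}+\operatorname{tr}\Sigma/r\Big).$$
This tends to zero. Applied to $\Sigma^{1/2}X$, it shows that, with probability tending to one,
$$XX^t/r\succeq I-\tfrac12\Sigma^{-1}=\tfrac12(I-\Gamma/T).$$
On this event,
$$\Gamma+2aXX^t/r\succeq\tilde\Gamma:=(1-a/T)(\Gamma+aI).$$
Our experiment can thus be simulated, up to an event of vanishing probability, from the experiment with $p-r$ covariates and noise covariance $\tilde\Gamma$. It suffices to bound the error in the latter. We mark its functions with a tilde.

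Fix $\varepsilon\in(0,1/2)$, and choose $\lambda\in(0,2)$ with $(2/\lambda)^{1-q/2}(1-\varepsilon)^{q/2}<1$. Use the profile from $b=(1-\varepsilon)T$ down to $a$, and set $v_j^2=(1-a/T)s_j$. The number $m$ of nonzero values satisfies
$$m\le1+\frac{d\log(T/a)}{\lambda L_T}=o(d).$$
We can therefore take blocks of size $M\ge p/d$. The tail sums of $(v_j^2)$ are $\tau_j=(1-a/T)(u(j)-a)$, whence
$$\tilde D_0(\tau_0)-\tilde D_0(\tau_j)=\mathcal G(u(j),b)\le\lambda j\log M,\qquad\tilde d(\tau_0)=\sum_i\frac{b-a}{\gamma_i+b}\asymp d.$$

Proposition 1 applies, with $\tau_0\sim(1-\varepsilon)T$. Under the prior, every estimator has squared error at least $(1-2\varepsilon)T$ with probability tending to one. By (9) and (10), the whole signal lies in the ball with probability tending to one. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### 6.7. Proof of Theorem 4

By assumption, $D_0-D_k=o(N)$ uniformly on $[0,\|\alpha\|^2]$.

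(i) Put $j=j(\lambda+\varepsilon)$, $\hat j=\|\hat\alpha\|_0$ and $\hat s=\|\hat\alpha-\alpha\|^2$. Theorem 1 gives
$$D_k(\hat s)+\lambda L\hat j\le D_k(\tau_j)+\lambda Lj+o_P(N).$$
Since $\hat s\ge\tau_{\hat j}$, the minimality of $j$ gives
$$D_k(\hat s)+(\lambda+\varepsilon)L\hat j\ge D_k(\tau_j)+(\lambda+\varepsilon)Lj-o(N).$$
Subtracting, we get $\hat j\ge j-o_P(k)$. Substitute this in the first inequality.

(ii) Put $j=j(2-\varepsilon)$ and $T=\tau_j$, so that $D_0(T)\le2N$. We may assume that $D_0(T)\ge\varepsilon N$, since the claim is otherwise trivial. The inequality
$$D_0(T)\le d(T)\big(1+\log(1+T/\gamma_1)\big)$$
then shows that $k=o(d(T))$.

Place the $j$ largest coefficients at known positions. Place each remaining nonzero coefficient uniformly in its own block of size $M=\lfloor p/k\rfloor$. The signs are known and can be absorbed in the columns. By minimality of $j$, for large $p/k$,
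$$D_0(T)-D_0(\tau_{j+i})\le(2-\varepsilon)Li\le(2-\varepsilon/2)\,i\log M.$$
By Proposition 1, the squared error exceeds $(1-\varepsilon/2)T$ with probability tending to one under this prior, and hence for some placement. Concavity of $D_k$ concludes the proof. ∎

## References

Achlioptas, D., Coja-Oghlan, A., 2008. Algorithmic barriers from phase transitions. Proc. FOCS.

Barbier, J., Macris, N., Maillard, A., Krzakala, F., 2018. The mutual information in random linear estimation beyond i.i.d. matrices. Proc. ISIT.

Barron, A.R., Cover, T.M., 1991. Minimum complexity density estimation. IEEE Trans. Inform. Theory 37.

Cavalier, L., Reiß, M., 2013. Model selection in a sparse heterogeneous framework. arXiv:1312.5839.

Chaabouni, Y., Gamarnik, D., 2026. Price of quality: sufficient conditions for sparse recovery using mixed-quality data. arXiv:2605.10713.

Donoho, D.L., Johnstone, I.M., 1994. Minimax risk over $\ell_p$-balls for $\ell_q$-error. Probab. Theory Related Fields 99.

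Donoho, D.L., Johnstone, I.M., Maleki, A., Montanari, A., 2011. Compressed sensing over $\ell_p$-balls: minimax mean square error. Proc. ISIT.

Giuliani, M.-A., 2016. Orthogonal one step greedy procedure for heteroscedastic linear models. J. Statist. Plann. Inference 171, 147–174.

Guo, Y., Weng, H., Maleki, A., et al., 2024. A note on the minimax risk of sparse linear regression. Preprint.

Jin, Y., Kim, Y.-H., Rao, B.D., 2011. Limits on support recovery of sparse signals via multiple-access communication techniques. IEEE Trans. Inform. Theory 57.

Johnstone, I.M., Silverman, B.W., 1997. Wavelet threshold estimators for data with correlated noise. J. R. Stat. Soc. Ser. B 59.

Joseph, A., Barron, A.R., 2014. Fast sparse superposition codes have near exponential error probability for $R<C$. IEEE Trans. Inform. Theory 60.

Koltchinskii, V., Lounici, K., 2017. Concentration inequalities and moment bounds for sample covariance operators. Bernoulli 23.

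Kotekal, S., Gao, C., 2023. Sparsity meets correlation in Gaussian sequence model. arXiv:2312.09356.

Luneau, C., Barbier, J., Macris, N., 2020. Information theoretic limits of learning a sparse rule. Proc. NeurIPS.

Patterson, H.D., Thompson, R., 1971. Recovery of inter-block information when block sizes are unequal. Biometrika 58.

Raskutti, G., Wainwright, M.J., Yu, B., 2011. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans. Inform. Theory 57.

Reeves, G., Xu, J., Zadik, I., 2019. The all-or-nothing phenomenon in sparse linear regression. Proc. COLT.

Rudelson, M., Vershynin, R., 2013. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab. 18.

Scarlett, J., Cevher, V., 2017. Limits on support recovery with probabilistic models: an information-theoretic framework. IEEE Trans. Inform. Theory 63.

Su, W., Candès, E., 2016. SLOPE is adaptive to unknown sparsity and asymptotically minimax. Ann. Statist. 44.

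Verzelen, N., 2012. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. Electron. J. Stat. 6.
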